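# The Complexity of Globally Optimal Switching Times in Systems with Multiple Time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of finding globally optimal switching times for a system that runs through a prescribed sequence of $p$ delay-differential subsystems, subject to minimum durations. The dimensions and Lipschitz constants are fixed, and the delays and horizon are fixed, efficiently computable numbers. Let $r$ be the dimension of the span of the delays over the rationals. We first show that a schedule within $\varepsilon$ of the global optimum can be computed in time $(p/\varepsilon)^{O(p^{1-1/r})}$. We then suppose that $r\ge2$, that the delays satisfy a Diophantine condition (as all algebraic delays do), and that the horizon is at least the sum of the smallest and largest delays. In this case the problem is NP-hard, and under the Exponential Time Hypothesis the power $1-1/r$ cannot be lowered. These lower bounds hold for one fixed family of affine time-invariant subsystems in the plane: only the switching sequence and a common minimum duration vary. Finally, under the same hypothesis, we determine exactly which delays and horizons admit an algorithm polynomial in $p$ and $1/\varepsilon$. Two delays do so if and only if they are commensurate or their sum exceeds the horizon.

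## 1 Introduction

A *switched system* follows one of several subsystems at each instant. Often the process dictates the order of the subsystems, and the designer chooses only when to pass from one to the next. The number of such decisions can be large. The fermentation model in [1], for instance, has four state variables and 1355 switches.

Switching times are usually optimized by gradient methods. These were developed for systems without delays in [2,3], and for a single delay in [4]. Liu, Loxton and Teo [1] treated any number of delays and showed that one costate system yields the entire gradient. For local optimization, therefore, a second delay costs little more than the first. The cost function is not convex, however, and it is natural to ask whether the same is true for global optimization.

Two methods give global guarantees. Exhaustive search over the switching times of $p$ subsystems reaches accuracy $\varepsilon$ in time $(p/\varepsilon)^{O(p)}$. Alternatively, commensurate delays can be removed by stacking segments of the trajectory [5,6], which opens the way to dynamic programming. A related partition of the horizon is used for differential-difference equations with incommensurate shifts when the orbit of the boundary is finite [7]. On the negative side, many control problems are NP-hard [8], including robust stability of linear systems whose matrices and number of delays are part of the input [9]. These results leave three questions open: (i) whether exhaustive search can be improved for arbitrary delays; (ii) whether the problem is hard when the subsystems are fixed and simple; and (iii) where tractability ends.

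This paper answers these questions, for fixed dimensions, Lipschitz constants, horizon and delays. Let $r$ be the rational rank of the delays.

- Theorem 1 gives an algorithm with running time $(p/\varepsilon)^{O(p^{1-1/r})}$. With two delays, for example, the switching times cost no more than a search over $O(\sqrt p)$ variables.
- Theorem 2 shows that the problem is NP-hard and that, under the Exponential Time Hypothesis (ETH), the power $1-1/r$ is optimal. It requires $r\ge2$, Diophantine delays, and a horizon no shorter than the sum of the smallest and largest delays. The hard system is a fixed pair of integrators, and each of its subsystems uses at most one delay.
- Theorem 3 shows, under ETH, that a polynomial algorithm exists exactly when a graph determined by the delays and the horizon has components of bounded size.

Exponents of the form $1-1/d$ are familiar from geometric problems in $\mathbb R^d$ [10,11], and we borrow several ideas from that area and from graph algorithms. We find separators by growing concentric sets, as in [11, Sect. 2.1]. We turn them into a decomposition as in [12], and search over all candidate separators as in [13]. We route a formula through a grid as in [10,11], using the scheme of [14]. Hardness of placing points on a line subject to constraints on their differences goes back to [15]. Two further ingredients connect these ideas to switched systems. The first is a short description of the trajectory on a separator, which is an infinite set of times. The second is a way of writing a formula into a switching sequence without changing the dynamics.

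## 2 Problem Formulation

Following [1], consider the system

$$\dot x(t)=f^i(t,x(t),\tilde x(t),\zeta),\quad t\in(\tau_{i-1},\tau_i],\quad i=1,\dots,p,\tag{1a}$$

$$x(t)=\phi(t,\zeta),\quad t\le0.\tag{1b}$$

Here $x(t)\in\mathbb R^n$, $\tau_0=0$, $\tau_p=T$, and $\tilde x(t)=(x(t-\alpha_1),\dots,x(t-\alpha_m))$ with $0<\alpha_1<\dots<\alpha_m$. The parameter $\zeta$ ranges over a box $\mathcal Z\subset\mathbb R^v$ with rational vertices. A pair $(\tau,\zeta)$ is *feasible* if $\zeta\in\mathcal Z$ and

$$\tau_i-\tau_{i-1}\ge\Delta_i,\quad i=1,\dots,p.\tag{2}$$

The cost is $J(\tau,\zeta)=\Phi(x(T),\zeta)$, and $J^*$ denotes its minimum over feasible pairs.

**Assumption 1** *The functions $f^i$, $\phi$ and $\Phi$ are Lipschitz continuous with constant $L$. Moreover, $|f^i(0,0,0,\zeta)|$, $|\phi(0,\zeta)|$ and $|\Phi(0,\zeta)|$ are at most $L$ on $\mathcal Z$.*

**Assumption 2** *The numbers $T,\alpha_1,\dots,\alpha_m$ can be computed to within $2^{-k}$ in time polynomial in $k$.*

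We regard $n,m,v,T,L,\mathcal Z$ and the delays as fixed. The letter $C$, and the constants implied by $O(\cdot)$, depend only on these data unless stated otherwise. An *instance* consists of $p$, positive rationals $\Delta_i$ with sum at most $T$, and polynomial-time procedures that evaluate $f^i$, $\phi$ and $\Phi$ to a prescribed number of digits. Algorithms are deterministic, and we omit factors polynomial in the length of the input.

**Problem (P$_\varepsilon$).** Given an instance and a rational $\varepsilon\in(0,1/2]$, find a feasible pair with $J(\tau,\zeta)\le J^*+\varepsilon$.

Two quantities govern this problem. The first is the *rational rank*

$$r:=\dim_{\mathbb Q}(\mathbb Q\alpha_1+\dots+\mathbb Q\alpha_m).$$

For the second, define the *delay graph* on the vertex set $(0,T)$ by joining two times whenever they differ by one of the delays. Its degrees are at most $2m$. Let $K\le\infty$ be the supremum of the numbers of vertices in its connected components.

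## 3 A Global Optimization Algorithm

### 3.1 Preliminaries

Let $\delta\le1/p$ be a sufficiently small power of $1/2$. Put $t_k=k\delta$, and choose $N$ with $T-2\delta\le t_N\le T$.

We round the delays in a way that preserves their rational relations. The group $\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_m$ has a basis $\beta_1,\dots,\beta_r$ of positive numbers. Write $\alpha_j=\sum_ic_{ji}\beta_i$ with integers $c_{ji}$. Choose integers $b_i$ with $|\delta b_i-\beta_i|\le\delta$, and put $a_j=\sum_ic_{ji}b_i$. Then

$$|\delta a_j-\alpha_j|\le C\delta,\qquad a_j\ge N/C,\qquad b_1\ge N/C,\tag{3}$$

and every integer relation among the $\alpha_j$ also holds among the $a_j$.

Let $S_i=\Delta_1+\dots+\Delta_i$, and choose an integer $\bar s\ge0$ with $T-S_p-2\delta\le\delta\bar s\le T-S_p$. A *grid schedule* is a vector of the form

$$\tau_i=S_i+\delta s_i,\qquad 0\le s_1\le\dots\le s_{p-1}\le\bar s,\qquad s_i\in\mathbb Z.$$

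Grid schedules satisfy (2). Conversely, every vector satisfying (2) lies within $2\delta$ of a grid schedule in each coordinate.

Fix a rational $\zeta\in\mathcal Z$. For $-a_m\le k\le0$, let $\xi_k\in\delta^2\mathbb Z^n$ approximate $\phi(t_k,\zeta)$ within $C\delta$. Let $\hat f^i$ and $\hat\Phi$ be fixed roundings of $f^i(\cdot,\zeta)$ and $\Phi(\cdot,\zeta)$, with coordinates in $\delta\mathbb Z$ and error at most $C\delta$.

A *discrete trajectory* is a sequence $z_k=(\xi_k,i_k,\sigma_k)$, $0\le k\le N$, with $i_k\in\{1,\dots,p\}$, $\sigma_k\in\{0,\dots,\bar s\}$ and $i_0=1$, such that

$$\xi_{k+1}=\xi_k+\delta\hat f^{i_k}(t_k,\xi_k,\xi_{k-a_1},\dots,\xi_{k-a_m}),\tag{4}$$

$$t_k<S_{i_k}+\delta\sigma_k\quad\text{if }i_k<p,\tag{5}$$

and such that, whenever $(i_{k+1},\sigma_{k+1})\ne(i_k,\sigma_k)$,

$$i_{k+1}>i_k,\qquad\sigma_{k+1}\ge\sigma_k,\qquad S_{i_{k+1}-1}+\delta\sigma_k\le t_{k+1}.\tag{6}$$

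Its *cost* is $\hat\Phi(\xi_N)$. The discrete Gronwall inequality gives $|\xi_k|\le C$. Hence all $z_k$ lie in a set $\Omega$ of size $\delta^{-O(1)}$.

**Lemma 1** *Every discrete trajectory yields, in polynomial time, a grid schedule $\tau$ with $|J(\tau,\zeta)-\hat\Phi(\xi_N)|\le Cp\delta$. Moreover, every rational $\delta$-net of $\mathcal Z$ contains a point $\zeta$ for which some discrete trajectory has cost at most $J^*+Cp\delta$.*

*Proof* Given a discrete trajectory, put $s_i=\sigma_{k(i)}$, where $k(i)$ is the last index with $i_k\le i$. By (6), this defines a grid schedule. By (5) and (6), we have $\tau_{i_k-1}\le t_k$, and also $t_k<\tau_{i_k}$ if $i_k<p$. Thus (4) uses the correct subsystem throughout every step that has no switching time in its interior.

The solutions of (1) are uniformly bounded and Lipschitz. Let $e_k=\max_{-a_m\le l\le k}|\xi_l-x(t_l)|$. Then $e_0\le C\delta$ and, by (3),

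$$e_{k+1}\le(1+C\delta)e_k+C\delta^2+C\delta\chi_k,$$

where $\chi_k=1$ for the at most $p-1$ exceptional steps and $\chi_k=0$ otherwise. Hence $e_N\le Cp\delta$, which proves the first assertion.

Now round an optimal pair to a grid schedule and a point of the net. The active subsystem changes on a set of measure at most $2p\delta$, so by Gronwall's inequality the cost changes by at most $Cp\delta$. Let $i_k$ be the least $i<p$ with $t_k<\tau_i$, or $p$ if there is none. Put $\sigma_k=s_{i_k}$, where $s_p=\bar s$. Then (5) and (6) hold, and the preceding estimate applies. ∎

### 3.2 The Trajectory on an Interface

Let $V=\{0,\dots,N-1\}$. For $k\in V$, *constraint $k$* consists of (4) and (6) at $k$, together with (5) at $k$ and $k+1$. Constraint $0$ also prescribes $\xi_0$ and $i_0$. The variables of constraint $k$ are $z_k$, $z_{k+1}$ and those $z_{k-a_j}$ with $k\ge a_j$.

For $A\subset V$, the *interface* $I(A)$ is the set of indices $l$ such that $z_l$ occurs both in a constraint in $A$ and in a constraint outside $A$. Equivalently, $l\in V$, and one of $l-1,l+a_1,\dots,l+a_m$ lies in $V$ and is separated from $l$ by $A$.

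An interface may have a number of elements comparable to $N$. Nevertheless, the trajectory on it has a short description if few switches influence it directly.

Let $z$ be a discrete trajectory. Call $k\in V$ a *break* if $k=0$ or $(i_k,\sigma_k)\ne(i_{k-1},\sigma_{k-1})$. There are at most $p$ breaks. Call $l\in V$ *marked* if $l-\nu\cdot a$ is a break for some $\nu\in\mathbb Z_{\ge0}^m$. By (3), only $O(1)$ such vectors satisfy $\nu\cdot a<N$, so there are $O(p)$ marked indices.

Form a graph on $V$ from the path $0,1,\dots,N-1$ by adding the *chords* $\{l,l+a_j\}\subset V$ for all marked $l$. It has $O(p)$ chords, and its degrees are at most $d:=2m+2$. Let $\operatorname{cut}_z(A)$ be the number of its edges with exactly one end in $A$.

**Lemma 2** *For each integer $W\ge1$, one can compute in time $\delta^{-O(W)}$ a list $\mathcal L_W$ of pairs $(A,y)$, with $A\subset V$ and $y:I(A)\to\Omega$, that has the following property. If $z$ is a discrete trajectory and $\operatorname{cut}_z(A)\le W$, then $(A,z|_{I(A)})\in\mathcal L_W$.*

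*Proof* Such a set $A$ is a union of at most $W+1$ integer intervals. The set $I(A)$ is a Boolean combination of boundedly many translates of $A$ and $V$, so it is a union of $O(W)$ intervals. Each marked element of $I(A)$ is an end of an edge leaving $A$. Consequently $I(A)$ is a union of $O(W)$ intervals $[l,l']$ for which $(l,l']$ contains no marked index.

Consider one such interval. Let $\mathbf z_h$ be the family of values $z_{h-\nu\cdot a}$ with $\nu\in\mathbb Z^m_{\ge0}$ and $h-\nu\cdot a\ge0$. It has $O(1)$ members. If $l<h\le l'$, then no index $k=h-\nu\cdot a\ge0$ is a break. Thus $k\ge1$ and $(i_k,\sigma_k)=(i_{k-1},\sigma_{k-1})$. Moreover, (4) gives $\xi_k$ in terms of $\mathbf z_{h-1}$ and the initial data. By induction, $\mathbf z_l$ determines $z$ on $[l,l']$.

The pair $(A,z|_{I(A)})$ is therefore determined by $O(W)$ endpoints and $O(W)$ elements of $\Omega$. We enumerate all such descriptions, decode each as above, and discard those for which decoding fails. ∎

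### 3.3 Splitting the Time Horizon

We say that $z$ has *width at most $W$* if $V$ can be split repeatedly into two non-empty parts, down to singletons, so that every part $A$ that occurs satisfies $\operatorname{cut}_z(A)\le W$. Put

$$R=\lceil p^{1/r}\rceil,\qquad\gamma=2^{-r-2}.$$

**Lemma 3** *There is a constant $C_1$ with the following property. Let $z$ be a discrete trajectory, and let $\mu$ be a probability measure on $V$ whose atoms have mass at most $1/4$. Then some $A\subset V$ satisfies*

$$\gamma<\mu(A)\le1/2,\qquad\operatorname{cut}_z(A)\le C_1R^{r-1}.$$

*Proof* For $k\in\mathbb Z$ and integers $\rho,\ell\ge0$, define

$$B(k,\rho,\ell)=V\cap\bigcup_{\nu\in\mathbb Z^r,\ |\nu|_\infty\le\rho}[\,k+\nu\cdot b,\ k+\nu\cdot b+\ell\,).$$

Once $\nu_2,\dots,\nu_r$ are fixed, only $O(1)$ of the points $k+\nu\cdot b$ lie in $V$, by (3). This holds uniformly in $k$. Hence, for $\rho\le2R$ and $\ell\ge1$, the set $B(k,\rho,\ell)$ is a union of $O(R^{r-1})$ intervals, and it exceeds $B(k,\rho,\ell-1)$ by $O(R^{r-1})$ points.

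Let $\ell$ be the least integer such that $\mu(B(k,R,\ell))>\gamma$ for some $k$, and fix such a $k$. This is possible because $B(0,R,N)=V$. The cube $|\nu|_\infty\le2R$ is covered by $2^r$ integer translates of the cube $|\nu|_\infty\le R$. The minimality of $\ell$ therefore gives

$$\mu(B(k,2R,\ell-1))\le2^r\gamma=1/4.\tag{7}$$

Let $c_*=\max|c_{ji}|$. If one end of a chord lies in $B(k,\rho,\ell)$, then the other lies in $B(k,\rho+c_*,\ell)$. Each chord thus leaves $B(k,\rho,\ell)$ for at most $c_*$ values of $\rho$. So for some $\rho\in[R,2R]$, only $O(p/R)=O(R^{r-1})$ chords leave $B:=B(k,\rho,\ell)$. It follows that $\operatorname{cut}_z(B)=O(R^{r-1})$ and $\mu(B)>\gamma$.

If $\mu(B)\le1/4$, take $A=B$. Otherwise, start from $B(k,\rho,\ell-1)$, whose mass is at most $1/4$ by (7). Add the remaining points of $B$ one at a time until the mass exceeds $1/4$. The resulting set $A$ has mass at most $1/2$. It differs from $B$ in $O(R^{r-1})$ vertices, each of degree at most $d$, so its cut is also $O(R^{r-1})$. ∎

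**Lemma 4** *Every discrete trajectory has width $O(p^{1-1/r})$.*

*Proof* Let $W=\max\{5d,\lceil C_1R^{r-1}/\gamma\rceil\}$. Since $\operatorname{cut}_z(V)=0$, it suffices to split any $P\subset V$ with $|P|\ge2$ and $\operatorname{cut}_z(P)\le W$ into two non-empty parts with cuts at most $W$.

If $\operatorname{cut}_z(P)\le W-d$, split off one vertex. Otherwise $\operatorname{cut}_z(P)\ge4d$. Let $\mu$ be the distribution of the end in $P$ of a uniformly chosen edge leaving $P$. Its atoms have mass at most $1/4$, so Lemma 3 provides a set $A$. The sets $P\cap A$ and $P\setminus A$ have positive mass, and each has cut at most

$$(1-\gamma)\operatorname{cut}_z(P)+\operatorname{cut}_z(A)\le W.\qquad∎$$

The next lemma is a form of the stacking argument in [5–7].

**Lemma 5** *If $K<\infty$, then every discrete trajectory has width $O(1)$.*

*Proof* Consider the graph on $V$ whose edges are all the pairs $\{k,k+a_j\}\subset V$, and let $D$ be the component of $0$. We first show that $|D|=O(1)$.

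Suppose that a tree with $K+1$ vertices in this graph lies in $[C_2,N-C_2]$. Map its root $k$ to $t_k$, and replace each step $\pm a_j$ by $\pm\alpha_j$. If the constant $C_2$ is large enough, then (3) shows that all the images lie in $(0,T)$. They are distinct, because integer relations among the $\alpha_j$ hold among the $a_j$. This contradicts the definition of $K$. Thus deleting at most $2C_2$ vertices leaves components with at most $K$ vertices each. As the degrees are at most $2m$, we obtain $|D|=O(1)$.

Define $\theta(k)=k-\max(D\cap[0,k])$. Suppose that $a_j\le k<N$. Since $a_j\in D$, the point $l=k-\theta(k)$ satisfies $l\ge a_j$, and so $l-a_j\in D$. A point of $D$ in $(l-a_j,k-a_j]$ would give a point of $D$ in $(l,k]$, which is impossible. Hence $\theta(k-a_j)=\theta(k)$. Also, $\theta(k)=\theta(k-1)+1$ unless $k\in D$.

Order $V$ by increasing $\theta$, breaking ties arbitrarily. If an initial segment ends at level $\theta=h$, then every path edge or chord leaving it has an end in $D$ or at level $h$. Each level has at most $|D|$ points, so the cut is at most $2d|D|$. Repeatedly splitting off the last vertex completes the proof. ∎

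### 3.4 The Algorithm

Let $W$ be the bound given by Lemma 4, or by Lemma 5 if $K<\infty$. Take $\delta$ comparable to $\varepsilon/(Cp)$, with $C$ sufficiently large. A *witness* for a pair $(A,y)$ is an assignment to the variables of the constraints in $A$ that satisfies these constraints and extends $y$. If $N-1\in A$, its cost is $\hat\Phi(\xi_N)$. For each pair we store at most one witness, the cheapest found so far when costs are defined.

**Step 1.** For each $\zeta$ in a rational $\delta$-net of $\mathcal Z$ of size $\delta^{-O(1)}$, compute $\mathcal L_W$ and perform Steps 2 and 3.

**Step 2.** For the pairs with $|A|=1$, find witnesses by enumeration.

**Step 3.** Treat the other pairs $(A,y)$ in order of increasing $|A|$. Try all $(A_1,y_1)$ and $(A_2,y_2)$ with stored witnesses such that $A$ is the disjoint union of the non-empty sets $A_1,A_2$, and any two of $y,y_1,y_2$ agree on their common domain. The union of the two witnesses is a candidate witness for $(A,y)$.

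**Step 4.** Take the cheapest witness for $A=V$ over all $\zeta$, and convert it to a schedule by Lemma 1.

**Theorem 1** *Under Assumptions 1 and 2, Problem (P$_\varepsilon$) can be solved in time*

$$(p/\varepsilon)^{O(p^{1-1/r})}.$$

*If $K<\infty$, it can be solved in time $(p/\varepsilon)^{O(1)}$.*

*Proof* A variable shared by the two witnesses in Step 3 has its index in $I(A_1)\cap I(A_2)$. Furthermore, $I(A)\subset I(A_1)\cup I(A_2)$. The union is therefore well defined and is a witness for $(A,y)$. In particular, every witness for $V$ is a discrete trajectory.

Let $z$ be a cheapest discrete trajectory, and take a splitting of $V$ of width at most $W$ for $z$. By Lemma 2, $(A,z|_{I(A)})\in\mathcal L_W$ for every part $A$. By induction along the splitting, each of these pairs receives a witness, whose cost is at most that of $z$ when $N-1\in A$. Thus Step 4 finds a cheapest discrete trajectory. By Lemma 1, the output has cost at most $J^*+Cp\delta\le J^*+\varepsilon$. The running time is $\delta^{-O(W)}$. ∎

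## 4 Lower Bounds

Fix an integer $\kappa\ge3T$. Throughout this section the state is $(x_1,x_2)$, the initial function is zero, there are no parameters, and the cost is $x_2(T)$. Each $f^i$ is one of the following $m+4$ subsystems:

$$\begin{array}{lll}
\text{subsystems }+,\,-,\,0: & \dot x_1=1,\,-1,\,0\ \text{respectively}, & \dot x_2=0,\\
\text{subsystem }j\ \ (1\le j\le m): & \dot x_1=0, & \dot x_2=-x_1(t-\alpha_j),\\
\text{subsystem }*: & \dot x_1=0, & \dot x_2=-\kappa.
\end{array}\tag{8}$$

All minimum durations have a common value $\Delta$. An instance is therefore a word of length $p$ over this fixed alphabet, together with $\Delta$. Assumption 1 holds with $L=\kappa$.

### 4.1 Preliminaries

By a *formula* we mean a Boolean formula in conjunctive normal form with at most three literals per clause and at most three occurrences of each variable. Any 3-SAT instance can be put in this form with a linear increase in size, so satisfiability of formulas is NP-complete [16].

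ETH asserts that, for some $c>0$, 3-SAT with $N'$ variables cannot be decided in time $O(2^{cN'})$. By the sparsification lemma [17], it implies the following statement, which is all that we use: *for some $c>0$, satisfiability of formulas with $s$ clauses cannot be decided in time $O(2^{cs})$.*

A *frame* is a finite, connected, bipartite subgraph $G$ of the delay graph with more than $2m+1$ vertices. We call its two vertex classes even and odd. A frame is not a star, so each vertex has a neighbour of degree at least two. The frame has *spacing* $\ell\in(0,1]$ if the intervals $[y,y+\ell)$, $y\in G$, are disjoint and contained in $[0,T]$.

A *wiring* of a formula in $G$ places each variable and each clause at an even vertex. For each occurrence of a variable in a clause, it also specifies a walk from the vertex of the variable to that of the clause. All these walks have the same length $H\ge1$ and traverse an edge at every step. The *load* is the largest number of walks at one vertex at one step.

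We obtain wirings from the following known routing result [14]. A *lazy* walk is allowed to stay in place.

**Lemma 6** *Let $\pi$ be a permutation of the grid $\{1,\dots,R\}^h$, where $h\ge1$. One can construct in polynomial time lazy walks of length $(2h-1)R$ from each point $w$ to $\pi(w)$, with at most three walks at any point at any step.*

*Proof* For $h=1$, move each walk straight to its destination and then wait. At a given point and step, at most one walk is moving right, at most one is moving left, and at most one has arrived.

For $h>1$, let $w'$ denote the first $h-1$ coordinates of $w$. The bipartite multigraph with one edge from $w'$ to $\pi(w)'$ for each $w$ is $R$-regular. By König's theorem, it has a proper edge colouring with colours $1,\dots,R$. First move each walk along the last coordinate to its colour. Then correct the first $h-1$ coordinates by induction. Finally, correct the last coordinate. Each stage performs permutations within disjoint lines or layers. ∎

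A formula with $s$ clauses has at most $3s$ variables. If $R^h\ge3s$, place its variables injectively in the grid, and likewise its clauses. By König's theorem, the occurrences split into three matchings, each of which extends to a permutation. Lemma 6 then gives lazy walks for all occurrences, with length $O(R)$ and load at most $9$.

These walks transfer to a frame as follows. Suppose that the grid points $w$ index disjoint connected sets $P_w\subset G$, each with between $2$ and $C$ vertices. Suppose also that adjacent grid points give sets joined by an edge. Choose an even vertex in each $P_w$. Replace a lazy step from $w$ to $w'$ by a walk of length exactly $2C$ between the chosen vertices, inside $P_w\cup P_{w'}$. Such a walk is obtained by padding a shortest path with steps back and forth. This multiplies the length by $2C$ and at most doubles the load.

### 4.2 Writing a Formula as a Switching Sequence

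Let $G$ be a frame with spacing $\ell$. Suppose that a formula $F$ has a wiring in $G$ of length $H$ and load at most $\lambda\ge1$.

**Sites and labels.** A *site* is a pair $X=(y,e)$, where $y\in G$ and the *layer* $e\in\{0,\dots,H+4\}$ has the same parity as $y$. A *bond* joins $(y,e)$ and $(y',e+1)$ whenever $yy'$ is an edge of $G$. A walk $y_0,\dots,y_H$ of the wiring *visits* the sites $(y_e,e+2)$.

Put $Q=2^\lambda$. A *label* of a site is an integer $q\in[0,Q)$, whose binary digits give a truth value to each walk visiting the site. A label in layer $2$ is invalid if it gives different values to two walks of one variable. A label in layer $H+2$ is invalid if it falsifies a clause placed there. All other labels are valid.

A pair of labels is *allowed* for a bond if both are valid and they agree on every walk that visits both sites. A satisfying assignment of $F$ gives labels that are allowed on all bonds. Conversely, labels on layers $2,\dots,H+2$ that are allowed on all bonds between these layers give a satisfying assignment.

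Each site has at most $4m$ bonds. We can therefore colour the sites greedily with $0,\dots,16m^2$ so that distinct sites within distance two have different colours. Define

$$g(X)=Q^{\operatorname{colour}(X)},\qquad Z=Q^{16m^2+1},\qquad Y=4mZ.$$

Then $0\le g(X)q<Z$ for every label $q$.

**Slots.** Let $M=1+\lceil\log_2(\text{number of bonds})\rceil$. Give each bond its own *pattern*, a sequence of integers $0=o_1<\dots<o_M$ whose consecutive differences are $4$ or $8$. A *slot* is a word of $16M$ letters, indexed from zero, of one of three kinds.

- A blank slot consists of the letter $0$ only.
- A *sending slot* of a bond has the letters $+,-$ at positions $o_l,o_l+1$ for each $l$, and $0$ elsewhere. Each such pair is a *pulse*.
- A *listening slot* of a bond with delay $\alpha_j$ has the letters $j,j$ at these positions, and $0$ elsewhere. Each such pair is a *probe*.

**Blocks.** Each site receives a *block* of $3Y$ slots. The first and last thirds of a block are each divided into $2m$ *windows*. The slots of a window are numbered $0,\dots,2Z-1$.

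Consider a bond between $X=(y,e)$ and $X'=(y-\alpha_j,e')$. If $e'=e+1$, it uses window $j$ in the last third of the block of $X$, and window $j$ in the first third of the block of $X'$. If $e'=e-1$, it uses window $m+j$ in the first third of the block of $X$, and window $m+j$ in the last third of the block of $X'$. No window is used twice.

In the window of $X$, put the listening slot of the bond at position $Z$. In the window of $X'$, put its sending slot at each of the positions

$$Z+g(X)q-g(X')q',\qquad(q,q')\text{ allowed}.\tag{9}$$

All remaining slots are blank.

**The word.** Let $\Delta$ be the largest power of $1/2$ such that $u:=16M\Delta$ satisfies $(2H+13)Yu\le\ell$. The *nominal start* of the block of $(y,e)$ is $y+(2e+1)Yu$. List the blocks in order of nominal start. Put one letter $*$ between consecutive blocks and one at each end. This is the switching sequence. It satisfies

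$$p\le C|G|HZM,\qquad\Delta^{-1}\le CHZM/\ell,\qquad M=O(\log(|G|H)).\tag{10}$$

A feasible schedule is *rigid* if every letter other than $*$ lasts exactly $\Delta$. In a rigid schedule each slot lasts $u$. The block of $X$ then begins at its nominal start plus $h(X)u$, for some real number $h(X)$ which we call its *displacement*.

Any displacements in $[0,Z)$ define a rigid schedule. Indeed, the blocks belonging to a vertex $y$ have length $3Yu$, and their nominal starts are $4Yu$ apart. After displacement they are at least $(Y-Z)u\ge\Delta$ from one another and from the ends of $[y,y+\ell)$.

When both displacements are zero, the two windows of a bond begin exactly $\alpha_j$ apart. Hence, if the listening slot begins at time $t$ and the sending slot (9) begins at time $t'$, then

$$t-\alpha_j-t'=u\,\big[h(X)-h(X')-g(X)q+g(X')q'\big].\tag{11}$$

**Lemma 7** *For every feasible schedule there is a rigid schedule of no greater cost.*

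*Proof* Let $E$ be the total time by which the letters other than $*$ exceed their minimum durations. Keep the starting time of each block and shorten all its letters to $\Delta$. The resulting schedule $\bar\tau$ is rigid. Denote its state by $\bar x$.

We have $|\tau_i-\bar\tau_i|\le E$ and $|x_1(\tau_i)-\bar x_1(\bar\tau_i)|\le E$ for every $i$. Let $\psi$ be the piecewise linear map with $\psi(\bar\tau_i)=\tau_i$. Then $|\psi(t)-t|\le E$ and $|x_1(\psi(t))-\bar x_1(t)|\le E$. Since $x_1$ is $1$-Lipschitz, it follows that $|x_1-\bar x_1|\le2E$.

Replacing $x_1$ by $\bar x_1$ in the integrals over the probes therefore changes their sum by at most $2TE$. Next, $0\le\bar x_1\le\Delta$, so moving the two endpoints of a probe changes its integral by at most $2E\Delta$. There are at most $T/(2\Delta)$ probes. Finally, $\bar\tau$ spends $E$ more time in subsystem $*$. Thus

$$J(\tau)-J(\bar\tau)\ge\kappa E-2TE-TE\ge0.\qquad∎$$

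Let $p_0$ be the number of letters other than $*$, and let $p_1$ be the number of probes. Define

$$J_0=-\kappa(T-p_0\Delta)-p_1\Delta^2.$$

**Lemma 8** *If $F$ is satisfiable, then $J^*=J_0$. Otherwise, $J^*\ge J_0+\Delta^2$.*

*Proof* By Lemma 7, we need only consider rigid schedules. For these, $x_1$ is a sum of triangular pulses with base $2\Delta$ and area $\Delta^2$, whose starting times are at least $4\Delta$ apart.

Say that a probe with delay $\alpha_j$ starting at $t$ *hits* a pulse starting at $t'$ if $|t-\alpha_j-t'|<2\Delta$. A probe hits at most one pulse. The integral of $x_1(\cdot-\alpha_j)$ over the probe is therefore at most $\Delta^2$. It equals $\Delta^2$ if $t-\alpha_j=t'$, and it is zero if the probe hits nothing. Hence $J\ge J_0$.

If $F$ is satisfiable, choose labels $q(X)$ that are allowed on all bonds, and put $h(X)=g(X)q(X)$. By (11), every listening slot is exactly aligned with a sending slot of its own bond. Thus $J=J_0$.

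Now suppose that a rigid schedule has $J<J_0+\Delta^2$, so that every probe hits a pulse. We show that $F$ is satisfiable.

Consider the listening slot of a bond $XX'$, starting at time $t$. If one of its probes hits a pulse of a sending slot starting at $t'$, then

$$|t-\alpha_j-t'|<(8M-6)\Delta<u/2.$$

Sending slots start at least $u$ apart, so all $M$ probes hit pulses of the same slot. The probes start at least $4\Delta$ apart, so they hit distinct pulses, in increasing order. Hence the $l$th probe hits the $l$th pulse. Corresponding gaps in the two patterns then differ by less than $4$, and so they are equal. Thus the sending slot belongs to the bond $XX'$, and $|t-\alpha_j-t'|<2\Delta$. By (11), there is an allowed pair $(q,q')$ with

$$\big|h(X)-h(X')-g(X)q+g(X')q'\big|<2\Delta/u\le1/8.\tag{12}$$

Fix one such pair for each bond. We say that the bond *proposes* $q$ for $X$ and $q'$ for $X'$.

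Let $X_1,X_2,X_3,X_4$ be a cycle of bonds. Let $q_l^+$ and $q_l^-$ be the labels proposed for $X_l$ by the bonds to the next and previous sites. Summing around the cycle cancels the displacements in (12) and gives

$$\Big|\sum_{l=1}^4g(X_l)(q_l^+-q_l^-)\Big|<\tfrac12.$$

The sum is an integer, so it vanishes. The numbers $g(X_l)$ are distinct powers of $Q$, and $|q_l^+-q_l^-|<Q$. It follows that $q_l^+=q_l^-$ for each $l$. Thus two bonds at a site propose the same label for it whenever they lie on a common cycle of length four.

Take a site $(y,e)$ with $2\le e\le H+2$. Any two of its bonds to layer $e+1$ lie on such a cycle, through $(y,e+2)$. Any two of its bonds to layer $e-1$ lie on one through $(y,e-2)$. Finally, some neighbour $y'$ of $y$ has a neighbour $y''\ne y$. The bonds to $(y',e-1)$ and $(y',e+1)$ lie on such a cycle through $(y'',e)$.

All bonds at $(y,e)$ therefore propose the same label. These labels are allowed on all bonds between layers $2,\dots,H+2$, and so $F$ is satisfiable. ∎

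Since $x_1$ is piecewise linear, $J(\tau)-J_0$ can be evaluated within $\Delta^2/4$ in polynomial time. By Lemma 8, solving Problem (P$_\varepsilon$) with any $\varepsilon\le\Delta^2/4$ therefore decides whether $F$ is satisfiable.

### 4.3 Optimality of the Exponent

We call the delays *Diophantine* if there are $c,\eta>0$ such that

$$|\nu\cdot\alpha|\ge c|\nu|^{-\eta}\quad\text{for all }\nu\in\mathbb Z^m\text{ with }\nu\cdot\alpha\ne0.\tag{13}$$

Any exponent $\eta$ is permitted. By Liouville's inequality, (13) holds whenever the delays are algebraic.

**Theorem 2** *Suppose that Assumption 2 holds, that the delays are Diophantine, that $r\ge2$, and that $T\ge\alpha_1+\alpha_m$. Then there is an integer $c_0$ such that Problem (P$_\varepsilon$) for the fixed subsystems (8), with a common minimum duration and $\varepsilon=p^{-c_0}$, is NP-hard. Under ETH, it cannot be solved in time*

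$$2^{o((p/\log p)^{1-1/r})}.$$

*In particular, under ETH, the power $1-1/r$ in Theorem 1 cannot be replaced by any smaller number.*

*Proof* Choose rationally independent delays $\omega_1=\alpha_1,\omega_2,\dots,\omega_r$ from among the $\alpha_j$. Given a formula with a large number $s$ of clauses, put $R=\lceil(3s)^{1/(r-1)}\rceil$. For $w=(w_2,\dots,w_r)\in\{1,\dots,R\}^{r-1}$, define

$$P_w=(w_2\omega_2+\dots+w_r\omega_r+\alpha_1\mathbb Z)\cap[0,\alpha_1+\alpha_m).$$

By independence, these sets are disjoint and do not contain $0$. Let $G$ be their union, with two points joined when they differ by some $\omega_i$. The parity of the sum of the coefficients of $\omega_1,\dots,\omega_r$ shows that $G$ is bipartite.

Each $P_w$ is a path with between $2$ and $C$ vertices. Its least point $y$ is smaller than $\alpha_1$. Hence $y+\omega_i\in P_{w'}$ whenever $w'$ is a grid point obtained by increasing $w_i$ by one. Thus $G$ is a frame with $O(R^{r-1})$ vertices. By Section 4.1, the formula has a wiring in $G$ with $H=O(R)$ and load at most $18$.

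The vertices of $G$ and the point $\alpha_1+\alpha_m$ are distinct integer combinations of the delays, with coefficients $O(R)$. By (13), $G$ has spacing $\ell=R^{-O(1)}$. Assumption 2 then allows us to construct and order the vertices in polynomial time.

Apply Section 4.2. Here $Z$ is constant, so (10) gives

$$R\le p\le CR^r\log R,\qquad\Delta\ge R^{-O(1)}.$$

The instance is constructed in polynomial time, and $p^{-c_0}\le\Delta^2/4$ for a suitable constant $c_0$. Lemma 8 now gives NP-hardness. Furthermore,

$$(p/\log p)^{1-1/r}\le CR^{r-1}\le Cs.$$

An algorithm with the stated running time would therefore decide satisfiability in time $2^{o(s)}$, contrary to ETH. The last assertion follows because $\log(p/\varepsilon)=O(\log p)$ on these instances. ∎

### 4.4 The Boundary of Polynomial Time

The next result needs neither (13) nor a lower bound on the horizon.

**Theorem 3** *Suppose that Assumption 2 and ETH hold. Then the following statements are equivalent.*

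*(i) $K<\infty$.*

*(ii) For all fixed $n,v,L$ and $\mathcal Z$, Problem (P$_\varepsilon$) under Assumption 1 can be solved in time polynomial in $p$ and $1/\varepsilon$.*

*(iii) Problem (P$_\varepsilon$) for the subsystems (8), with a common minimum duration, can be solved in time polynomial in $p$ and $1/\varepsilon$.*

*Proof* Theorem 1 shows that (i) implies (ii), and (iii) is a special case of (ii).

Suppose that (iii) holds and $K=\infty$. The delay graph has bounded degrees and components of unbounded size, so it contains arbitrarily long simple paths. Fix $k>m+1$, and let $G$ be a path with $2k$ vertices. After a small translation, we may assume that one vertex is rational. Then $G$ is a frame with computable vertices, whose spacing depends on $k$ but not on the formula. Divide it into consecutive pairs $P_1,\dots,P_k$.

Given a formula with $s\ge k$ clauses, route it on the line $\{1,\dots,3s\}$ as in Section 4.1. The map $w\mapsto\lceil wk/(3s)\rceil$ carries these walks to lazy walks on $\{1,\dots,k\}$. Transferring them to $G$ gives a wiring with $H=O(s)$ and load at most $18\lceil3s/k\rceil$.

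By (10), both $p$ and $1/\Delta$ are at most $C_k2^{Cs/k}s^{O(1)}$, where only $C_k$ depends on $k$. By (iii) and Lemma 8, satisfiability can be decided in time $C_k'2^{C's/k}s^{O(1)}$, with $C'$ independent of $k$. For large $k$, this contradicts ETH. ∎

## 5 Examples

### 5.1 Example 1

Suppose that the delays are integer multiples of some $\beta>0$. Each component of the delay graph lies in a coset of $\beta\mathbb Z$, so $K\le\lceil T/\beta\rceil$, and Theorem 1 gives a polynomial algorithm. The delays in all three test problems of [1] are of this kind. The degree of the polynomial grows with $T/\beta$, so the algorithm is a complexity guarantee and not a practical replacement for the gradient method.

### 5.2 Example 2

Suppose that $m=2$ and $\alpha_1/\alpha_2$ is irrational. We claim that $K<\infty$ if and only if $T<\alpha_1+\alpha_2$. This is the threshold that appears in the periodicity theorem of Fine and Wilf [18].

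Identify $[0,\alpha_1+\alpha_2)$ with a circle, and consider the rotation by $\alpha_1$. It sends $t$ to $t+\alpha_1$ or to $t-\alpha_2$. If $T\ge\alpha_1+\alpha_2$, then any orbit that avoids $0$ is an infinite path in the delay graph.

If $T<\alpha_1+\alpha_2$, then every edge of the delay graph joins a point to its image. Each component is therefore an orbit segment that avoids the arc $(T,\alpha_1+\alpha_2)$. Since the rotation is irrational, finitely many preimages of this arc cover the circle. The segments thus have bounded length.

Together with Example 1 and Theorem 3, this shows that, under ETH, two delays admit a polynomial algorithm exactly when they are commensurate or $T<\alpha_1+\alpha_2$. For the delays $1$ and $\sqrt2$, Theorems 1 and 2 give an unconditional statement: the problem is solvable in polynomial time for each fixed $T<1+\sqrt2$ satisfying Assumption 2, and it is NP-hard for $T=1+\sqrt2$.

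### 5.3 Example 3

Let $T=4$ and $\varepsilon=p^{-c_0}$, with $c_0$ sufficiently large. The delays $(1,\sqrt2,1+\sqrt2)$ have rank two, so the problem can be solved in time $\exp(p^{1/2+o(1)})$. The delays $(1,\sqrt2,\sqrt3)$ have rank three, and the corresponding time is $\exp(p^{2/3+o(1)})$. Under ETH, neither power can be lowered, even for the subsystems (8). An additional delay thus raises the exponent only when it is rationally independent of the others.

## 6 Conclusions

The gradient with respect to the switching times is insensitive to the arithmetic of the delays, but global optimization depends on it. For any delays of rational rank $r$, the exponent $p$ of exhaustive search can be reduced to $O(p^{1-1/r})$. For Diophantine delays with $r\ge2$ and $T\ge\alpha_1+\alpha_m$, this power is optimal under ETH, already for a fixed affine system in the plane. Under the same hypothesis, polynomial time is possible exactly when the delay graph has bounded components.

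At polynomial accuracy, our upper and lower bounds differ by logarithmic factors in the exponent. We have not determined the best power when $K=\infty$ but the hypotheses of Theorem 2 fail. The hard instances also rely on active minimum-duration constraints, so they do not settle the complexity for fixed subsystems without these constraints.
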